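# Eigenvalue and GMRES bounds from the variation of the weights in HSS-preconditioned Toeplitz least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Hermitian/skew-Hermitian splitting (HSS) preconditioner for regularized weighted Toeplitz least squares problems. The eigenvalue bounds of Benzi and Ng use only the extreme weights. We obtain bounds that also use the arrangement of the weights and the locality of the kernel. When the HSS parameter equals the regularization parameter, the absolute arguments of all eigenvalues of the preconditioned matrix sum to at most $11\beta V$. Here $\beta$ is an effective bandwidth and $V$ is the total variation of a bounded transform of the weights. With this parameter and a rescaling of the data, GMRES reaches accuracy $\varepsilon$ in $O(\kappa^{1/4}(\beta V+\log(2\kappa/\varepsilon)))$ steps, where $\kappa$ is the ratio of the extreme weights. For bounded $\beta V$ the exponent $1/4$ is optimal for this method, while for unrestricted Toeplitz problems it is $1/2$. For the same parameter we confine the spectrum to a sector, which is thin for sufficiently slowly varying weights in any space dimension. For every value of the parameter we bound, with a sharp constant, the nonreal eigenvalues outside an explicit disk.

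**Key words.** weighted Toeplitz matrices, HSS preconditioner, eigenvalue bounds, total variation, GMRES

**AMS subject classifications.** 65F08, 65F10, 15A42, 15B05

## 1. Introduction

Image restoration with a nonlinear sensor, or with noise of varying strength, leads to problems of the form

$$\min_x\ \|D(Kx-f)\|_2^2+\mu\|x\|_2^2. \tag{1.1}$$

Here $K$ is a real $m\times n$ Toeplitz or multilevel Toeplitz matrix with $m\ge n$, $D$ is a positive diagonal matrix, and $\mu>0$. Write $W=D^{-2}=\operatorname{diag}(w_i)$ and $\kappa=w_{\max}/w_{\min}$. The augmented form of (1.1) has right-hand side $(f,0)$ and matrix

$$M=H+S,\qquad H=\begin{bmatrix}W&O\\O&\mu I\end{bmatrix},\qquad S=\begin{bmatrix}O&K\\-K^T&O\end{bmatrix}.$$

The HSS preconditioner [1] with parameter $\alpha>0$ is

$$P=\frac1{2\alpha}(\alpha I+H)(\alpha I+S).$$

Benzi and Ng [3, Theorem 4.1] treated the case $\alpha=\mu$. They place the eigenvalues of $P^{-1}M$ in the disk $|\lambda-1|<1$, bound their real parts from below, and show that they are real if $\mu<w_{\min}$. When $\mu$ lies between the extreme weights, the only information on the imaginary parts is that given by the disk. They also point out the lack of bounds for $\alpha\ne\mu$ and of control over nonnormality.

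Simoncini and Benzi [12] analyzed the case $\mu=0$, and Chan, Ng, and Tsing [5] studied approximations to the spectrum for $\mu>0$. Ng and Pan [11] proposed a modified HSS preconditioner for (1.1) and optimized a bound on its spectral radius. The closest work on the rate of GMRES is that of Zhang and White [15, 16], on the closely related ADMM preconditioner. They enclose its spectrum in the union of a disk and an interval and prove that order $\kappa^{1/2}$ steps are needed in the worst case. They obtain order $\kappa^{1/4}$ under assumptions on the complex eigenvalues and on the departure from normality. The exponent $1/4$ is also classical for accelerated alternating direction methods with commuting factors; see [14] for an early noncommutative analysis of the stationary method.

These results do not use the fact that a blur is local. In this paper we use it, together with the variation of the weights, and we make no assumption on eigenvalues or eigenvectors. For example, take $\alpha=\mu$ and a one-dimensional problem of half-bandwidth $b$ whose weights consist of $q$ monotone runs. We prove that

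$$\sum_j|\arg\lambda_j(P^{-1}M)|\le 22\pi\,bq,$$

whatever the size of the problem, the entries of $K$, and the values of $\mu$ and $\kappa$. After a rescaling, GMRES converges on this class with the asymptotic factor $(\kappa^{1/4}-1)/(\kappa^{1/4}+1)$, uniformly in the size. To our knowledge, bounds of this kind were not previously available for HSS.

Several tools come from elsewhere. Trace norms were used to prove clustering of non-Hermitian spectra in [7]. The comparison of the arguments of eigenvalues with the phases of an accretive matrix goes back to [8]; see [13]. Perturbation determinants are classical [6], and their use in Krylov bounds is in the spirit of [9].

Section 2 reduces the eigenvalue problem to one of order $m$. Section 3 introduces the effective bandwidth. The eigenvalue bounds are derived in section 4 and the GMRES bounds in section 5. Section 6 contains examples of sharpness, and section 7 concludes.

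## 2. Hermitian and skew-Hermitian preconditioning

Throughout, $\|\cdot\|$ is the 2-norm, $\|\cdot\|_1$ is the trace norm, and $s_1\ge s_2\ge\cdots$ denote singular values. Eigenvalues are counted with algebraic multiplicity. Put

$$e_i=\frac{\alpha-w_i}{\alpha+w_i},\qquad E=\operatorname{diag}(e_i),\qquad \omega=\frac{\alpha-\mu}{\alpha+\mu},$$

$$R=(\alpha^2I+KK^T)^{-1},\qquad F=2\alpha^2R-I.$$

The matrix $Q=(\alpha I-S)(\alpha I+S)^{-1}$ is orthogonal. Its leading $m\times m$ block is the symmetric contraction $F$. Since $2\alpha(P-M)=(\alpha I-H)(\alpha I-S)$, we have, as in [3],

$$I-MP^{-1}=(\alpha I+H)\,\hat T\,(\alpha I+H)^{-1},\qquad \hat T=\operatorname{diag}(E,\omega I)\,Q. \tag{2.1}$$

The eigenvalues of $P^{-1}M$ are therefore $\lambda=1-\tau$, where $\tau$ runs over those of $\hat T$. Now

$$(\tau I-\hat T)(\alpha I+S)=\begin{bmatrix}\alpha(\tau I-E)&(\tau I+E)K\\-(\tau+\omega)K^T&\alpha(\tau-\omega)I\end{bmatrix}.$$

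Take the Schur complement of the $(2,2)$ block and divide by $\det(\alpha I+S)=\alpha^{n-m}\det R^{-1}$. This gives

$$\det(\tau I-\hat T)=(\tau-\omega)^{n-m}\det\big(\tau^2I+\omega E-\tau(E+\omega I)F\big). \tag{2.2}$$

If $\alpha=\mu$, then $\hat T$ maps into $\mathbb R^m\oplus\{0\}$ and acts there as $EF$. In this case we write

$$\rho=\|E\|,\qquad \delta=1-\rho=\min\Big\{\frac{2\mu}{\mu+w_{\max}},\ \frac{2w_{\min}}{\mu+w_{\min}}\Big\}.$$

Thus $P^{-1}M$ has $n$ eigenvalues equal to 1 and $m$ further eigenvalues in the disk $|\lambda-1|\le\rho$. They are real if $E$ is semidefinite, because $EF$ then has the eigenvalues of $\pm|E|^{1/2}F|E|^{1/2}$.

This is the theorem of [3] with two corrections. The multiplicities are misprinted there. Also, the second term in $\delta$ is missing; the case $K=O$ shows that it is needed when $\mu^2>w_{\min}w_{\max}$.

We shall use the following inequality twice. If $X,Y,G$ are Hermitian, $G$ is positive definite, and $-G\preceq Y\preceq G$, then

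$$|\det(X+iY)|\le|\det(X+iG)|. \tag{2.3}$$

To see this, apply a congruence so that $G=I$ and $Y$ is diagonal. Then

$$(X+iY)(X+iI)^{-1}=\tfrac12(I+Y)+\tfrac12(I-Y)(X-iI)(X+iI)^{-1}.$$

Each row on the right is a convex combination of two unit vectors, so Hadamard's inequality gives (2.3).

## 3. Variation and effective bandwidth

Let the rows of $K$ be indexed by the points of a box in $\mathbb Z^d$, and the columns by a subset of this box. The Toeplitz property means that $K_{ij}=k_{i-j}$. In products with diagonal matrices we pad $K$ with zero columns to make it square, which does not change $KK^T$.

For a function $g$ on the box, let $\operatorname{TV}(g)$ be the sum of $|g_i-g_j|$ over all edges of the grid. For a subset $\Omega$, let $\Pi_\Omega$ be the coordinate projector, and let $\partial\Omega$ be the set of edges joining $\Omega$ to its complement. Counting edge by edge gives

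$$\int_{\mathbb R}|\partial\{i:g_i<t\}|\,dt=\operatorname{TV}(g). \tag{3.1}$$

Put $\Psi(Z)=\sum_j\min\{1,s_j(Z)\}$. Rotfel'd's inequality [4, Theorem IV.2.14] states that $Z\mapsto\sum_j\varphi(s_j(Z))$ is subadditive whenever $\varphi\ge0$ is concave and nondecreasing with $\varphi(0)=0$. In particular, $\Psi(Z_1+Z_2)\le\operatorname{rank}Z_1+\|Z_2\|_1$.

The *effective bandwidth* $\beta(\epsilon)$ is the least nonnegative number such that

$$\Psi\big([\Pi_\Omega,K]/\epsilon\big)\le\beta(\epsilon)\,|\partial\Omega|\qquad\text{for all }\Omega,$$

where $[\cdot,\cdot]$ is the commutator. For Toeplitz $K$ and every integer $b\ge0$,

$$\beta(\epsilon)\le 2b(2b+1)^{d-1}+\frac1\epsilon\sum_{|l|_\infty>b}|l|_1\,|k_l|. \tag{3.2}$$

Indeed, let $K_b$ retain the entries with $|i-j|_\infty\le b$. If row $i$ of $[\Pi_\Omega,K_b]$ is nonzero, then $i$ is within $\ell_\infty$-distance $b$ of both ends of an edge in $\partial\Omega$. Each edge accounts for at most $2b(2b+1)^{d-1}$ such rows, which bounds the rank.

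The diagonal $i-j=l$ contributes to the commutator a matrix with one entry $\pm k_l$ for each pair $(i,i-l)$ separated by $\Omega$. Join these pairs by translates of one shortest lattice path. Each translate meets $\partial\Omega$, and each edge lies on at most $|l|_1$ translates. The trace norm of this contribution is therefore at most $|l|_1|k_l|\,|\partial\Omega|$, and (3.2) follows.

For a matrix of half-bandwidth $b$, Toeplitz or not, the first term of (3.2) suffices for every $\epsilon$. This covers reflective boundary conditions. For an exponentially decaying kernel, $\beta(\epsilon)=O(\log^d(2+1/\epsilon))$, independently of the size.

We now pass from $K$ to $F$. For a real diagonal matrix $\Lambda$, define the Hermitian matrix

$$Y_\Lambda=\frac1{2i}[\Lambda,F].$$

We have $[\Lambda,R]=-R[\Lambda,KK^T]R$ and $[\Lambda,KK^T]=[\Lambda,K]K^T-K[\Lambda,K]^T$. Hence

$$Y_\Lambda=\frac1{2i}(Z^T-Z),\qquad Z=2\alpha^2R\,[\Lambda,K]\,K^TR. \tag{3.3}$$

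Since $\|\alpha^2R\|\le1$ and $\|K^TR\|\le1/(2\alpha)$, Weyl's inequalities give

$$s_{2j}(Y_\Lambda)\le s_{2j-1}(Y_\Lambda)\le s_j([\Lambda,K])/\alpha. \tag{3.4}$$

Moreover $\|Y_{\Pi_\Omega}\|\le\frac12$, because $2\Pi_\Omega-I$ and $F$ are contractions. Consequently $\|Y_{\Pi_\Omega}\|_1\le\beta(\alpha/2)|\partial\Omega|$. Up to a multiple of $I$, the matrix $-E$ is the integral over $t\in(-1,1)$ of the projectors onto the sets $\{i:e_i<t\}$. By (3.1), the matrix $Y:=Y_E$ therefore satisfies

$$\|Y\|_1\le\beta(\alpha/2)\operatorname{TV}(e). \tag{3.5}$$

## 4. Spectral properties of the HSS preconditioner

### 4.1. An arbitrary parameter

Define $r\ge0$ by $r^2=\max\{0,\max_i\omega e_i\}$, and let $\mathcal U=\{\tau:|\tau|>r,\ \operatorname{Im}\tau>0\}$. Write $(E+\omega I)F=X_1+iY$, where $X_1$ is Hermitian and $Y=Y_E$. For $\tau\in\mathcal U$, the matrix

$$Z(\tau)=\tau I+\omega E/\tau-X_1$$

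has the positive definite imaginary part $(\operatorname{Im}\tau)(I-\omega E/|\tau|^2)$. The function

$$\Delta(\tau)=\frac{\det(Z(\tau)-iY)}{\det(Z(\tau)+i|Y|)}$$

is thus analytic in $\mathcal U$, and $|\Delta|\le1$ there by (2.3). By (2.2), its zeros are the eigenvalues $\tau_j$ of $\hat T$ in $\mathcal U$, with the same multiplicities.

The map $\zeta=\tau+r^2/\tau$ takes $\mathcal U$ conformally onto the upper half-plane. Schwarz's lemma gives

$$|\Delta|\le\prod_j\left|\frac{\zeta-\zeta_j}{\zeta-\bar\zeta_j}\right|,\qquad \zeta_j=\tau_j+r^2/\tau_j.$$

Take $\zeta=iy$ and let $y\to\infty$. Since $\operatorname{tr}Y=0$, the left side is $1-\|Y\|_1/y+O(y^{-2})$. The right side is $1-2\sum_j\operatorname{Im}\zeta_j/y+O(y^{-2})$. Hence $2\sum_j\operatorname{Im}\zeta_j\le\|Y\|_1$. Including the conjugate eigenvalues and using (3.5), we arrive at the following theorem.

**Theorem 4.1.** *For all $\alpha,\mu>0$ and all positive weights, the eigenvalues $\lambda_j$ of $P^{-1}M$ satisfy*

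$$\sum_{|1-\lambda_j|>r}|\operatorname{Im}\lambda_j|\Big(1-\frac{r^2}{|1-\lambda_j|^2}\Big)\le\beta(\alpha/2)\operatorname{TV}(e).$$

*If $\alpha=\mu$, then $r=0$, and the left side is $\sum_j|\operatorname{Im}\lambda_j|$.*

The disk of radius $r$ cannot be made smaller. For constant weights with $\omega e_i>0$ we have $\operatorname{TV}(e)=0$, and yet (2.2) gives nonreal eigenvalues on its boundary whenever $F$ has an eigenvalue close enough to zero.

### 4.2. The arguments of the eigenvalues

From now on $\alpha=\mu$. Near the origin, a small imaginary part is compatible with an argument close to $\pi/2$. To understand GMRES we therefore need a relative bound. Write

$$EF=X+iY,\qquad B=I-X,$$

with $X$ Hermitian. Then $\|X\|\le\rho$ and $B\succeq\delta I$. For any Hermitian $Z$ put $\widehat Z=B^{-1/2}ZB^{-1/2}$, and define

$$\Theta=\sum_j\arctan s_j(\widehat Y).$$

We first show that

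$$\sum_j|\arg\lambda_j|\le\Theta. \tag{4.1}$$

Choose a Schur form of $I-EF=B-iY$ in which the eigenvalues in the open lower half-plane come first, and let $B_1-iY_1$ be the corresponding leading block. For $0\le t\le1$, the eigenvalues of $B_1-itY_1$ have positive real part. The sum of their arguments is a continuous branch of the argument of the determinant and vanishes at $t=0$. At $t=1$ it therefore equals $-\sum_j\arctan y_j$, where the $y_j$ are the eigenvalues of $B_1^{-1}Y_1$.

By the Courant–Fischer theorem, the positive $y_j$ are bounded term by term by the positive eigenvalues of $\widehat Y$. The upper half-plane is treated in the same way with the negative eigenvalues of $\widehat Y$. This proves (4.1).

To estimate $\Theta$, introduce the angles

$$\theta_i=2\arctan\sqrt{w_i/\mu}\in(0,\pi),$$

so that $e_i=\cos\theta_i$. Put

$$V=\operatorname{TV}(\theta),\qquad \beta=\beta(\mu\delta/2),\qquad C=\operatorname{diag}(\sin\theta_i).$$

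Since $C^2=I-E^2$, we have the identity

$$2B=C^2+(I-F^2)+(F-E)^2, \tag{4.2}$$

in which all three terms are positive semidefinite.

A real diagonal $\Lambda$ commutes with $E$, so $y^*Y_\Lambda y=\operatorname{Im}\,y^*\Lambda(F-E)y$. If $|\Lambda|\preceq cC$, then (4.2) gives

$$|y^*Y_\Lambda y|\le c\,\|Cy\|\,\|(F-E)y\|\le c\,y^*By.$$

In other words,

$$|\Lambda|\preceq cC\quad\Longrightarrow\quad\|\widehat Y_\Lambda\|\le c. \tag{4.3}$$

A second estimate follows from (3.4) and $B\succeq\delta I$:

$$\Psi(2\widehat Y_{\Pi_\Omega})\le2\beta\,|\partial\Omega|\qquad\text{for all }\Omega. \tag{4.4}$$

Let $\Pi_t$ be the projector onto $\{i:\theta_i<t\}$, and let $N(t)$ be the number of boundary edges of this set. By (3.1), $\int_0^\pi N(t)\,dt=V$. We may thus choose $t_0\in[\pi/4,3\pi/4]$ with $N(t_0)\le2V/\pi$. From $E+I=\int_0^\pi\Pi_t\sin t\,dt$ we obtain

$$E=(2\Pi_{t_0}-I)+\int_0^\pi\Lambda_t\,dt,\qquad \Lambda_t=(\Pi_t-\Pi_{t_0})\sin t. \tag{4.5}$$

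The $i$th entry of $\Lambda_t$ vanishes unless $\theta_i$ lies between $t$ and $t_0$. In that case

$$\sin\theta_i\ge\min\{\sin t,\sin t_0\}\ge\frac{\sin t}{\sqrt2}.$$

So (4.3) gives $\|\widehat Y_{\Lambda_t}\|\le\sqrt2$, whence $\|\widehat Y_{\Lambda_t}\|_1\le\sqrt2\,\Psi(\widehat Y_{\Lambda_t})$. Also, $\Lambda_t=\pm\Pi_\Omega\sin t$ for a set $\Omega$ with $|\partial\Omega|\le N(t)+N(t_0)$. By (4.4),

$$\|\widehat Y_{\Lambda_t}\|_1\le2\sqrt2\,\beta\,\big(N(t)+N(t_0)\big).$$

Now apply Rotfel'd's inequality with $\varphi=\arctan$ to the splitting of $\widehat Y$ induced by (4.5). Use $\arctan s\le\frac\pi2\min\{1,s\}$ on the first part and $\arctan s\le s$ on the second. The result is

$$\Theta\le\pi\beta N(t_0)+2\sqrt2\,\beta\big(V+\pi N(t_0)\big)\le(2+6\sqrt2)\,\beta V\le11\beta V. \tag{4.6}$$

For slowly varying weights we can also bound each argument separately. Put

$$\widetilde K=\tfrac12\big(DKD^{-1}-D^{-1}KD\big),\qquad \eta=\frac{\sqrt5\,\|\widetilde K\|}{2\mu}.$$

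We have $e_i=\tanh(\frac12\log(\mu/w_i))$. The subtraction formula for $\tanh$ therefore gives $[E,K]=C\widetilde KC$. Moreover, $\mu^2R=(I+F)/2$ and $I-F^2=4\mu^2RKK^TR$. Hence (3.3) yields

$$|y^*Yy|\le\frac{\|\widetilde K\|}{\mu}\,\big\|\tfrac12C(I+F)y\big\|\,\big\|(I-F^2)^{1/2}y\big\|.$$

Writing $F=E+(F-E)$, we find

$$\big\|\tfrac12C(I+F)y\big\|\le\|Cy\|+\tfrac12\|(F-E)y\|\le\tfrac{\sqrt5}{2}\big(\|Cy\|^2+\|(F-E)y\|^2\big)^{1/2}.$$

The arithmetic–geometric mean inequality and (4.2) now give

$$|y^*Yy|\le\eta\,y^*By. \tag{4.7}$$

We collect these results in our main theorem.

**Theorem 4.2.** *Let $\alpha=\mu$, and let the weights be positive. Then $P^{-1}M$ has $n$ eigenvalues equal to 1. Its other $m$ eigenvalues satisfy*

$$\sum_{j=1}^m|\arg\lambda_j|\le11\,\beta V,$$

*and each of them lies in the region*

$$\{\lambda:\ |\lambda-1|\le1-\delta,\ \ |\operatorname{Im}\lambda|\le\eta\operatorname{Re}\lambda\}.$$

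*They are all real unless $w_{\min}<\mu<w_{\max}$.*

In particular, for any $\phi>0$, at most $11\beta V/\phi$ eigenvalues lie outside the sector $|\arg\lambda|\le\phi$. We always have $V\le\frac12\operatorname{TV}(\log w)$. If $d=1$ and the weights consist of $q$ monotone runs, then $V\le\pi q$, however large $\kappa$ is. Together with (3.2), this gives the bound quoted in section 1.

In any dimension, suppose that $|\log w_i-\log w_j|\le\ell$ along every edge. Estimating $\widetilde K$ diagonal by diagonal gives

$$\eta\le\frac{\sqrt5}{2\mu}\sum_l|k_l|\sinh\big(\ell\,|l|_1/2\big).$$

This bound involves neither $\kappa$ nor the size of the problem.

## 5. Convergence of GMRES

Eigenvalues alone do not determine the behavior of GMRES. We show that $\Theta$ controls it, with no condition on the eigenvectors.

Keep $\alpha=\mu$, and let $r_k$ be the $k$th residual of full, right-preconditioned GMRES, started from any initial guess. Put $T=EF$ and

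$$g_k=\max_{u\in\mathbb R^m,\ \|u\|=1}\ \min_{\deg p\le k,\ p(1)=1}\|p(T)u\|.$$

The condition number of $\mu I+H$ is at most $2/\delta$, and $\hat T$ is a contraction into $\mathbb R^m\oplus\{0\}$. Using polynomials of the form $\tau p(\tau)$ in (2.1), we get

$$\|r_k\|\le\frac2\delta\,g_{k-1}\|r_0\|,\qquad k\ge1. \tag{5.1}$$

Fix a unit vector $u$, and let $z=p(T)u$ attain the minimum in the definition of $g_k$. We may assume $z\ne0$ and put $v=z/\|z\|$. By minimality, $z$ is orthogonal to $(I-T)T^ju$ for $j<k$. Hence $v^*T^ju=\|z\|$ for $0\le j\le k$. The rational function

$$h(\tau)=(\tau-1)\,v^*(\tau I-T)^{-1}u-\|z\|$$

therefore satisfies

$$h(1)=-\|z\|,\qquad h(\tau)=O(\tau^{-k-1})\quad(\tau\to\infty). \tag{5.2}$$

Our plan is to cancel the poles of $h$ and apply the maximum principle outside a real interval.

Fix $\gamma>1$ and put

$$\nu=\sqrt{1-\rho^2},\qquad \chi=\frac{\gamma^2-1}{\gamma^2+1},\qquad \rho_1=\sqrt{1-\chi^2\nu^2}\in(\rho,1).$$

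Outside $[-\rho_1,\rho_1]$ define

$$c(\tau)=\frac{\sqrt{\tau^2-\rho_1^2}+\sqrt{\tau^2-\rho^2}}{\sqrt{\rho_1^2-\rho^2}},\qquad \Phi(\tau)=\frac{\tau+\sqrt{\tau^2-\rho_1^2}}{\rho_1},$$

where the roots behave like $\tau$ at infinity. Then $c(1)=\gamma$ and $\log\Phi(1)=\operatorname{artanh}(\chi\nu)$. For nonreal $\tau$, the signs of $\operatorname{Im}c$ and $\operatorname{Im}\tau$ agree. For real $x$ with $|x|\ge\rho_1$, the value $c(x)$ is real and has the sign of $x$. On either side of the interval, the boundary values have the following properties:

- if $|x|\le\rho$, then $c$ is purely imaginary and $|c|\ge1$;
- if $\rho<|x|\le\rho_1$, then $|c|=1$ and $\operatorname{Re}c$ has the sign of $x$.

Let $\Pi$ be the orthogonal projector onto the complex span of $u$ and $v$. For $\epsilon>0$ put

$$G=B^{1/2}|\widehat Y|B^{1/2}+\delta\Pi+\epsilon I,$$

$$\mathcal D(\tau)=\tau I-X+c(\tau)G,\qquad \Delta(\tau)=\frac{\det(\tau I-T)}{\det\mathcal D(\tau)}.$$

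Outside the interval, and on both of its sides, $\mathcal D$ has a definite imaginary part or is itself definite. Thus $\Delta$ and $\Delta h$ are analytic outside the interval and continuous up to each side. Also, $\Delta$ is bounded at infinity.

Let $x$ be a point of the interval, and let $a_j$ be the eigenvalues of $G^{-1/2}(xI-X)G^{-1/2}$. Since $\|X\|\le\rho$, the two properties above give $a_j\operatorname{Re}c\ge0$ and $|c|\ge1$. Hence $|a_j+c|\ge|a_j+i|$. By (2.3),

$$|\det(xI-X-iY')|\le|\det\mathcal D(x)|\qquad\text{whenever }-G\preceq Y'\preceq G. \tag{5.3}$$

The choice $Y'=Y$ shows that $|\Delta(x)|\le1$. Next take $Y'=Y\pm\delta yy^*$, where $y$ is a unit vector in the range of $\Pi$. The two determinants on the left of (5.3) then differ by $2i\delta\,y^*\operatorname{adj}(xI-T)y$. Therefore

$$|y^*\operatorname{adj}(xI-T)y|\le|\det\mathcal D(x)|/\delta.$$

The norm of a matrix is at most twice its numerical radius, so

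$$|v^*\operatorname{adj}(xI-T)u|\le2|\det\mathcal D(x)|/\delta.$$

It follows that $|\Delta h|\le4/\delta+1\le5/\delta$ on both sides of the interval.

On the interval $|\Phi|=1$, and by (5.2) the function $\Delta h\Phi^{k+1}$ is bounded at infinity. The maximum principle gives

$$\|z\|\,|\Delta(1)|\,\Phi(1)^{k+1}\le5/\delta. \tag{5.4}$$

It remains to bound $\Delta(1)$ from below. The matrix $\delta\widehat\Pi$ has rank at most two and norm at most one. Recall that $\det(I+A_1+A_2)\le\det(I+A_1)\det(I+A_2)$ for positive semidefinite $A_1,A_2$. With $\phi_j=\arctan s_j(\widehat Y)$, we obtain

$$\lim_{\epsilon\to0}|\Delta(1)|\ge\frac{|\det(I-i\widehat Y)|}{(1+\gamma)^2\det(I+\gamma|\widehat Y|)}=\frac1{(1+\gamma)^2}\prod_j\frac1{\cos\phi_j+\gamma\sin\phi_j}\ge\frac{e^{-\gamma\Theta}}{(1+\gamma)^2}.$$

Together with (5.4), this proves

$$g_k\le\frac{5(1+\gamma)^2}{\delta}\exp\big(\gamma\Theta-(k+1)\operatorname{artanh}(\chi\nu)\big). \tag{5.5}$$

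The sector bound gives a second estimate. We use the following result of Beckermann [2]. Suppose that a compact convex set contains the numerical range of a matrix but not the origin, and let $\Phi_0$ map its exterior conformally onto the exterior of the unit disk, fixing infinity. Then $k$ steps of GMRES reduce any residual by at least the factor $3|\Phi_0(0)|^{-k}$.

By (4.7), the numerical range of $I-T$ lies in the set where $\delta\le\operatorname{Re}\lambda\le2$ and $|\operatorname{Im}\lambda|\le\eta\operatorname{Re}\lambda$. On this set, $|\arg(\lambda-\delta/2)|\le2\eta$ and $|\arg(4-\lambda)|\le\eta$. It is thus contained in the closed lens

$$\Big|\arg\frac{\lambda-\delta/2}{4-\lambda}\Big|\le3\eta,$$

which is convex if $\eta\le\frac12$. With $\sigma=\pi/(2\pi-6\eta)$, the function $((\lambda-\delta/2)/(\lambda-4))^\sigma$ maps the exterior of the lens onto the right half-plane. It sends $\infty$ to $1$ and $0$ to $(\delta/8)^\sigma$. Hence $\log|\Phi_0(0)|\ge2(\delta/8)^\sigma$.

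Combining both estimates with (5.1) and (4.6) yields the next theorem.

**Theorem 5.1.** *Let $\alpha=\mu$ and $\nu=\min_i2\sqrt{\mu w_i}/(\mu+w_i)$. For every initial guess, every $k\ge1$, and every $\gamma>1$, the residuals of full right-preconditioned GMRES satisfy*

$$\|r_k\|\le\frac{10(1+\gamma)^2}{\delta^2}\exp\Big(11\gamma\beta V-k\operatorname{artanh}\frac{(\gamma^2-1)\nu}{\gamma^2+1}\Big)\|r_0\|. \tag{5.6}$$

*If $\eta\le\frac12$, then also*

$$\|r_k\|\le\frac6\delta\exp\big(-2(k-1)(\delta/8)^\sigma\big)\|r_0\|,\qquad\sigma=\frac{\pi}{2\pi-6\eta}. \tag{5.7}$$

Replacing $(D,K,f)$ by $(D/s,sK,sf)$ leaves (1.1) unchanged and multiplies $W$ by $s^2$. A related freedom is exploited in [11]. We can therefore always arrange that

$$w_{\min}w_{\max}=\mu^2. \tag{5.8}$$

Then $\delta=2/(1+\sqrt\kappa)\ge\kappa^{-1/2}$ and $\nu=2\kappa^{1/4}/(1+\sqrt\kappa)\ge\kappa^{-1/4}$. Taking $\gamma=2$ in (5.6) gives an explicit count of steps.

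**Corollary 5.2.** *Let $\alpha=\mu$, assume (5.8), and let $\beta$, $V$, and $\eta$ refer to the scaled data. For $0<\varepsilon<1$, we have $\|r_k\|\le\varepsilon\|r_0\|$ as soon as*

$$k\ge\tfrac53\,\kappa^{1/4}\big(22\,\beta V+\log(90\kappa/\varepsilon)\big).$$

*If $\eta\le\frac12$, then $O(\kappa^{\sigma/2}\log(2\kappa/\varepsilon))$ steps also suffice, where $\sigma/2=1/4+O(\eta)$.*

Since $\gamma$ in (5.6) can be taken arbitrarily large, any class of such problems with fixed $\kappa$ and bounded $\beta V$ has a worst-case asymptotic convergence factor of at most

$$\frac{\kappa^{1/4}-1}{\kappa^{1/4}+1}. \tag{5.9}$$

## 6. Examples

In all three examples, $d=1$, $K$ is Toeplitz, $\alpha=\mu$, $\kappa>1$, and (5.8) holds. Only the two extreme weights occur, so $e_i=\pm\rho$ with $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

We use the fact that, for a real normal matrix, the worst GMRES reduction over real initial residuals equals the corresponding polynomial minimax value on the spectrum [10].

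*The constants in section 4.* Let $K=s\begin{bmatrix}I_b\\I_b\end{bmatrix}$. Take the first $b$ weights equal to $w_{\min}$ and the last $b$ equal to $w_{\max}$. Every commutator $[\Pi_\Omega,K]$ has rank at most $b$, so $\beta(\epsilon)\le b$. Also, $\operatorname{TV}(e)=2\rho$ and $V=2\arcsin\rho$. As $s\to\infty$,

$$EF\to\rho\begin{bmatrix}O&-I_b\\I_b&O\end{bmatrix}.$$

Thus $\sum_j|\operatorname{Im}\lambda_j|\to2b\rho$, and the constant 1 in Theorem 4.1 is best possible. Likewise $\sum_j|\arg\lambda_j|\to2b\arctan\rho$. Letting $\rho\to0$ shows that the constant 11 in Theorem 4.2 cannot be replaced by a number less than 1.

*The factor (5.9) is attained.* Let $m=n+2$, $k_0=s$, and $k_1=-s$, with all other diagonals zero. Take $w_1=\cdots=w_{n+1}=w_{\min}$ and $w_{n+2}=w_{\max}$. Then $\beta V\le2\pi$.

The last row of $K$ vanishes. On the first $n+1$ coordinates, $I-MP^{-1}$ therefore acts as the symmetric matrix $\rho F$, and $KK^T$ has the eigenvalues $4s^2\sin^2(j\pi/(2n+2))$, $0\le j\le n$. If we let $n\to\infty$ and then $s\to\infty$, the eigenvalues of $\rho F$ become dense in $[-\rho,\rho]$. By the extremal property of the Chebyshev polynomials, for every $k$,

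$$\sup\frac{\|r_k\|}{\|r_0\|}\ge\frac1{\cosh(k\operatorname{artanh}\nu)}\ge\Big(\frac{\kappa^{1/4}-1}{\kappa^{1/4}+1}\Big)^k.$$

*Toeplitz structure alone is not enough.* This example follows the idea of the worst-case construction in [15]. Let $m=n=L^2$, and let $K=s(\mathbf 1\mathbf 1^T)\otimes I_L$ with $\mathbf 1\in\mathbb R^L$. The problem splits into the residue classes modulo $L$. In the $j$th class, take $j$ weights equal to $w_{\min}$ and the others equal to $w_{\max}$.

As $s\to\infty$, the matrix $F$ tends to $I-2\mathbf 1\mathbf 1^T/L$ on each class. Hence $EF$ tends to $\rho$ times an orthogonal matrix. The eigenvalues of the limit include $-\rho e^{\pm2i\psi_j}$, where $\cos^2\psi_j=j/L$ and $0<j<L$. These become dense in the circle $|\tau|=\rho$ as $L\to\infty$.

On that circle, every polynomial of degree at most $k$ with $p(1)=1$ has maximum modulus at least $\rho^k$. The minimal residual is continuous in the matrix wherever it is nonzero, so we may pass to the limit in $s$. The similarity (2.1) costs at most a factor $\sqrt\kappa$. Therefore

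$$\sup\frac{\|r_k\|}{\|r_0\|}\ge\kappa^{-1/2}\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^k.$$

So the exponent $1/2$, which the stationary HSS iteration already achieves, cannot be lowered without some restriction on the data.

## 7. Conclusions and future work

For $\alpha=\mu$, the product $\beta V$ limits both the total argument of the HSS-preconditioned spectrum and the delay before GMRES converges at the rate of a symmetric problem. When this product is bounded and the data are scaled by (5.8), the worst-case dependence on the weights improves from $\kappa^{1/2}$ to $\kappa^{1/4}$, up to a logarithm. Theorem 4.1 shows that, for every $\alpha$, the variation of the weights also limits the nonreal eigenvalues outside the disk of radius $r$.

The bounds hold for all positive weights, but they are informative only when the weights have some regularity. For independent random weights, as in the first experiments of [3], $V$ is typically proportional to $m$. For a fixed two-dimensional image, $V$ grows with the side length of the grid. In that case (5.7) is the size-independent estimate, and it requires $\eta\le\frac12$. We have not optimized the constants in Corollary 5.2. Size-independent improvements for two-dimensional weights with edges, and corresponding GMRES bounds for $\alpha\ne\mu$, remain to be found.

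## References

[1] Z.-Z. Bai, G. H. Golub, and M. K. Ng, *Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems*, SIAM J. Matrix Anal. Appl., 24 (2003), pp. 603–626.

[2] B. Beckermann, *Image numérique, GMRES et polynômes de Faber*, C. R. Math. Acad. Sci. Paris, 340 (2005), pp. 855–860.

[3] M. Benzi and M. K. Ng, *Preconditioned iterative methods for weighted Toeplitz least squares problems*, SIAM J. Matrix Anal. Appl., 27 (2006), pp. 1106–1124.

[4] R. Bhatia, *Matrix Analysis*, Springer, New York, 1997.

[5] L. C. Chan, M. K. Ng, and N. K. Tsing, *Spectral analysis for HSS preconditioners*, Numer. Math. Theory Methods Appl., 1 (2008), pp. 57–77.

[6] I. C. Gohberg and M. G. Krein, *Introduction to the Theory of Linear Nonselfadjoint Operators*, AMS, Providence, RI, 1969.

[7] L. Golinskii and S. Serra-Capizzano, *The asymptotic properties of the spectrum of nonsymmetrically perturbed Jacobi matrix sequences*, J. Approx. Theory, 144 (2007), pp. 84–102.

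[8] A. Horn and R. Steinberg, *Eigenvalues of the unitary part of a matrix*, Pacific J. Math., 9 (1959), pp. 541–550.

[9] S. Hyvönen and O. Nevanlinna, *Robust bounds for Krylov methods*, BIT, 40 (2000), pp. 267–290.

[10] J. Liesen and P. Tichý, *Max-min and min-max approximation problems for normal matrices revisited*, Electron. Trans. Numer. Anal., 41 (2014), pp. 159–166.

[11] M. K. Ng and J. Pan, *Weighted Toeplitz regularized least squares computation for image restoration*, SIAM J. Sci. Comput., 36 (2014), pp. B94–B121.

[12] V. Simoncini and M. Benzi, *Spectral properties of the Hermitian and skew-Hermitian splitting preconditioner for saddle point problems*, SIAM J. Matrix Anal. Appl., 26 (2004), pp. 377–389.

[13] D. Wang, W. Chen, S. Z. Khong, and L. Qiu, *On the phases of a complex matrix*, Linear Algebra Appl., 593 (2020), pp. 152–179.

[14] O. B. Widlund, *On the rate of convergence of an alternating direction implicit method in a noncommutative case*, Math. Comp., 20 (1966), pp. 500–515.

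[15] R. Y. Zhang and J. K. White, *GMRES-accelerated ADMM for quadratic objectives*, SIAM J. Optim., 28 (2018), pp. 3025–3056.

[16] R. Y. Zhang and J. K. White, *Parameter insensitivity in ADMM-preconditioned solution of saddle-point problems*, arXiv:1602.02135, 2016.
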